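\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,booktabs}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\lead}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\done}{\hfill$\square$\par\medskip}
\title{The Privacy Cost of Letting a Reader Choose Its Questions:\\
The Exact Trace Exponent in a Region of Positive Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An event has $n$ fields. A recorder publishes a receipt and keeps $bn$ private bits, which together determine the event. A reader inspects the receipt, requests $\alpha n$ fields in one batch, and guesses the event. This game is governed by the trace function $\Tr(n,m,\alpha n)$, the number of distinct projections on some $\alpha n$ coordinates that every family of $m$ binary words must have. Alon, Moshkovitz and Solomon found its exponent for $m\le2^{n^{o(1)}}$. We determine it for $m=2^{bn}$, up to a polynomial factor, on an explicit open region of pairs $(\alpha,b)$. The region contains all sufficiently small $b>0$ for each $\alpha>\sqrt2-1$, including $\alpha=1/2$. It contains every $b\in(0,1)$ when $1-(1-b)^2/15\le\alpha<1$. In this region random unions of subcubes attain the optimal exponent over all finite alphabets. For uniform events, each bit of protection then costs asymptotically one more private bit than it does against a reader who commits to its questions in advance. The converse rests on a dimension-free entropy inequality for thinned random sets. For $\alpha\le\sqrt2-1$ we obtain the exponent only to first order as $b\to0$.
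\end{abstract}

\section{Introduction}
A public receipt tells its reader what the recorder has withheld. A reader who may ask for some fields of the event can direct its questions there. We ask how much private storage the recorder needs to compensate.

Take two uniform bits, one private bit and one question. The recorder withholds a randomly chosen field and publishes the other. A reader who fixed its question beforehand identifies the event with probability $3/4$. A reader who looks first always identifies it. The same attack defeats a recorder who withholds $bn$ out of $n$ bits whenever $bn$ questions are allowed.

Alpay and Alpay \cite{AA} introduced this receipt model. They found the asymptotic leakage for symmetric fact spaces when the disclosure cannot depend on the receipt, and observed that a reacting reader can defeat their block encoder. Their exact budget curves for reacting readers concern three or four private states. Here the reader reacts and the number of private states is exponential. The problem then becomes the defect Sauer problem of extremal set theory \cite{BR,AMS} for exponentially large families.

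Section~\ref{sec:main} states the exponent and the region in which we prove it. Sections~\ref{sec:thin} and~\ref{sec:resample} develop the entropy inequality. Sections~\ref{sec:trace} and~\ref{sec:receipt} apply it to traces and to receipts. Section~\ref{sec:outside} describes what we can say outside the region.

\subsection{Identification experiment}
Fix $\alpha,b\in(0,1)$ and put $a=\lceil\alpha n\rceil$ and $K=\lfloor2^{bn}\rfloor$. An event is a word $x\in\Sigma_1\times\dots\times\Sigma_n$ with prior $\pi$. Each alphabet is finite and has at least two symbols. A recorder is a channel $W(r\mid x)$ with finitely many receipts, each of which can be produced by at most $K$ events. This is equivalent to exact recovery from the receipt and one of $K$ private states \cite[Thm.~1]{AA}.

The reader names a set $I$ of $a$ fields, learns $x_I$, and makes one guess. A \emph{reacting} reader chooses $I$ after seeing the receipt. A \emph{committed} reader chooses $I$ knowing only $W$ and $\pi$. The optimal identification probabilities are
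\begin{align*}
 P_{\rm react}&=\inf_W\ \sum_r\max_{|I|=a}\ \sum_z\max_{x:\,x_I=z}\pi(x)W(r\mid x),\\
 P_{\rm commit}&=\inf_W\ \max_{|I|=a}\sum_r\ \sum_z\max_{x:\,x_I=z}\pi(x)W(r\mid x).
\end{align*}
For a family $\FF$ of words write $\FF_I=\{x_I:x\in\FF\}$ and $T(\FF)=\max_{|I|=a}|\FF_I|$. The trace function $\Tr(n,K,a)$ is the minimum of $T(\FF)$ over $\FF\subseteq\{0,1\}^n$ with $|\FF|=K$.

Entropy and $\log$ are in base two, and $h$ is binary entropy. We take $n$ large in terms of $\alpha$ and $b$. Implied constants never depend on the alphabets, the prior or the family. We repeatedly use Gibbs' inequality: for nonnegative weights $g$ and a random variable $Y$,
\begin{equation}
 \log\sum_y g(y)\ \ge\ H(Y)+\E\log g(Y).\label{eq:gibbs}
\end{equation}

\section{The exact exponent}\label{sec:main}
Put $L(\sigma)=\alpha h(\sigma/\alpha)-h(\sigma)$ for $0\le\sigma\le\alpha$. Its derivative $L'(\sigma)=\log\frac{\alpha-\sigma}{1-\sigma}$ is decreasing. Define $\Lambda(0)=0$ and, for $0<\xi\le1$,
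\begin{equation}
 \Lambda(\xi)=\xi-\max_{0\le\sigma\le\min(\xi,\alpha)}\{\xi h(\sigma/\xi)+L(\sigma)\}.\label{eq:Lambda}
\end{equation}
The maximizer is the smaller root of $2\sigma^2-(1+\alpha+\xi)\sigma+\alpha\xi=0$. Differentiating at this root gives
\begin{equation}
 \Lambda'(\xi)=1-\log\Big(1+\frac{\alpha-\sigma}{1-\sigma}\Big)\in\big(1-\log(1+\alpha),\,1\big).\label{eq:slope}
\end{equation}
Thus there is a unique $\tau=\tau(\alpha,b)\in(b/2,b)$ with
\begin{equation}
 \tau+\Lambda(\tau)=b.\label{eq:tau}
\end{equation}

The function $\Lambda$ measures how much a random subcube shrinks under projection. Fix an $a$-set $I$ and let $J$ be a uniform set of $d=\lfloor\xi n\rfloor$ fields. Counting the subsets of $J$ that lie in $I$ and applying Stirling's formula gives
\begin{equation}
 \E\,2^{-|J\setminus I|}=2^{-d}\sum_i\binom di\binom ai\Big/\binom ni
 =2^{-n\Lambda(\xi)+O(\log n)}.\label{eq:cube}
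\end{equation}

To describe the region, let $\omega(w)=w-1-\ln w\ge0$ and
\[
 \varepsilon(y)=\min\Big\{1,\ \frac{2}{1-y}\,\omega\Big(\frac2{(1+y)^2}\Big)\Big\}>0
 \qquad(\sqrt2-1<y<1).
\]
Call $(\alpha,b)$ \emph{admissible} if for some $y$ in this interval, with $\varepsilon=\varepsilon(y)$,
\begin{equation}
 y+(1-y)\big(be^{1-b}\big)^{\varepsilon}\ <\ \frac{2^b-1}{2^{b/\alpha}-1}.\label{eq:region}
\end{equation}

\lead{Theorem 1} Let $(\alpha,b)$ be admissible. Then
\[
 \Tr\big(n,\lfloor2^{bn}\rfloor,\lceil\alpha n\rceil\big)=2^{\tau n+O(\log n)}.
\]
The lower bound $T(\FF)\ge2^{\tau n-O(\log n)}$ holds for every family of at least $K$ words over any finite alphabets. The upper bound holds for all $\alpha,b\in(0,1)$.

\lead{Theorem 2} Let $(\alpha,b)$ be admissible and let the prior be uniform. Then
\[
 P_{\rm react}=2^{-n\Lambda(\tau)+O(\log n)},\qquad
 P_{\rm commit}=2^{-n\Lambda(b)+O(\log n)}.
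\]
Both lower bounds hold for every prior. The statement about $P_{\rm commit}$ does not need admissibility.

\medskip
By (\ref{eq:tau}), a protection exponent $\Lambda(\tau)$ requires $\tau$ private bits per field against a committed reader and $\tau+\Lambda(\tau)$ against a reacting one. The surcharge equals the protection obtained. By (\ref{eq:slope}),
\[
 \tau<\frac b{2-\log(1+\alpha)},
\]
and the ratio of the two sides tends to one as $b\to0$. The right side extrapolates the formula of \cite{AMS} for subexponential families. That extrapolation is too large at every positive rate.

\subsection{Two families of admissible pairs}
The right side of (\ref{eq:region}) is the slope of the chord of $x\mapsto x^\alpha$ over $[1,2^{b/\alpha}]$. It is less than $\alpha$, decreases with $b$, and tends to $\alpha$ as $b\to0$.

\lead{Small private rates} If $\alpha>\sqrt2-1$, choose $y\in(\sqrt2-1,\alpha)$. The left side of (\ref{eq:region}) tends to $y$ as $b\to0$. Hence all sufficiently small $b$ are admissible.

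\lead{Arbitrary private rates} Suppose $1-\alpha\le(1-b)^2/15$. Take $y=0.81$. Then $\omega(2/1.81^2)>0.103$, so $\varepsilon(y)=1$. Since $be^{1-b}\le1-(1-b)^2/2$, the left side of (\ref{eq:region}) is at most $1-0.095(1-b)^2$. Since $b\le\alpha$, the right side is at least
\[
 2^\alpha-1\ \ge\ 1-2(1-\alpha)\ln2\ \ge\ 1-0.093(1-b)^2 .
\]
The pair is therefore admissible. Direct substitution of the same $y$ also admits $(0.87,0.1)$, $(0.92,0.25)$ and $(0.98,0.5)$.

\section{What a thinned set reveals}\label{sec:thin}
Let $X$ be any random subset of a finite set $V$. For $0\le t\le1$ put $c_t=2^{1-t}$ and $s_t=2-c_t$. Form $X^t$ by retaining each element of $X$ independently with probability $s_t$. Define
\[
 f(t)=H(X^t)+\E|X^t|\,\log(2^t-1),\qquad f(0)=0 .
\]
This function is continuous and $f(1)=H(X)$. If $X$ is a uniform subset of a $d$-set, then $f(t)=dt$. The slope of $f$ thus plays the role of a subcube dimension.

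Fix $0<u<1$ and write $y=2^u-1$ and $A=X^u$. After observing $A$, give each $i\in V$ the score
\begin{equation}
 w_i=\begin{cases}1,&i\in A,\\[2pt]
 \dfrac2{1-y}\Pr(i\in X\mid A),&i\notin A.\end{cases}\label{eq:score}
\end{equation}
In the subcube example the score is one on the $d$-set and zero elsewhere. Put
\[
 D=\frac{f(1)-f(u)}{1-u},\qquad
 \Omega=\E\sum_{i\in V}w_i\,\omega(\min\{w_i,1\}),
\]
with $0\cdot\omega(0)=0$. The quantity $\Omega$ charges the elements of $X$ that $A$ predicts poorly. Such elements force $f$ to bend before time $u$.

\lead{Lemma 3} The function $f$ is concave, and for $0\le t\le u$,
\begin{equation}
 f(u)-f(t)\ \ge\ (u-t)D+\frac{\omega(2^{t-u})}{\ln2}\,\Omega.\label{eq:bend}
\end{equation}

\lead{Proof} Let $0<t<1$ and $p_i(t)=\Pr(i\in X\mid X^t\setminus\{i\})$. Temporarily give $i$ its own retention probability $s$. By the chain rule, the part of $f\ln2$ that depends on $s$ is the expectation, at $p=p_i(t)$, of
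\[
 h(sp)\ln2+sp\ln\frac s{2-s}.
\]
The law of $p_i(t)$ does not depend on $s$. With $c=2-s$, the derivative of this expression in $s$ is $p\ln\frac{1-sp}{cp}+\frac{2p}c$. Sum over $i$ and use $ds_t/dt=c_t\ln2$ to obtain
\begin{equation}
 f'(t)=\sum_i\E\,\psi_{c_t}(p_i(t)),\qquad
 \psi_c(p)=2p+cp\ln\frac{1-2p+cp}{cp},\label{eq:derivative}
\end{equation}
where $\psi_c(0)=0$.

The map $(\mu,\nu)\mapsto\mu\ln(\nu/\mu)$ is jointly concave, so $\psi_c$ is concave in $p$. Also
\[
 \frac{\partial\psi_c(p)}{\partial c}=p\,\omega\big(m_c(p)\big)\ge0,
 \qquad m_c(p)=\frac{cp}{1-2p+cp}.
\]
For $t\le u$ we can generate $X^t$ by thinning $X^u$ further. Then $p_i(t)=\E[p_i(u)\mid X^t\setminus\{i\}]$. Jensen's inequality and $c_t\ge c_u$ give
\begin{equation}
 f'(t)-f'(u)\ \ge\ \sum_i\E\big[\psi_{c_t}(p_i(u))-\psi_{c_u}(p_i(u))\big]\ \ge\ 0.\label{eq:jensen}
\end{equation}
This holds for all $0<t\le u<1$, so $f$ is concave.

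We now bound the bracket from below. If $0<p<1/2$, then $m_c(p)<1$ and
\[
 \omega(m_c(p))=g\Big(\frac{1-2p}{cp}\Big),\qquad
 g(x)=\int_0^x\frac{r\,dr}{(1+r)^2}.
\]
A change of variable gives $g(\kappa x)\ge\kappa^2g(x)$ for $0\le\kappa\le1$ and $x\ge0$. Therefore
\[
 \psi_{c_t}(p)-\psi_{c_u}(p)\ \ge\ p\,\omega(m_{c_u}(p))\int_{c_u}^{c_t}\frac{c_u^2}{c^2}\,dc
 =(1-2^{t-u})\,c_up\,\omega(m_{c_u}(p)).
\]
If $p\ge1/2$, then $m_{c_u}(p)\ge1$ and we use only that the bracket is nonnegative.

Condition on $A\setminus\{i\}$ and put $p=p_i(u)$. The event $i\notin A$ has probability $1-s_up$. On this event
\[
 \Pr(i\in X\mid A)=\frac{(1-s_u)p}{1-s_up},\qquad 1-s_u=\frac{1-y}2\,c_u ,
\]
so $w_i=c_up/(1-s_up)=m_{c_u}(p)$. On the complementary event $\omega(w_i)=0$. The conditional contribution of $i$ to $\Omega$ is thus $c_up\,\omega(\min\{m_{c_u}(p),1\})$. Substitution into (\ref{eq:jensen}) yields
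\[
 f'(t)\ \ge\ f'(u)+(1-2^{t-u})\Omega .
\]
Concavity gives $f'(u)\ge D$. Finally $\int_t^u(1-2^{r-u})\,dr=\omega(2^{t-u})/\ln2$, and integration proves (\ref{eq:bend}). The case $t=0$ follows by continuity.\done

\section{A resampling inequality}\label{sec:resample}
Keep the notation of Section~\ref{sec:thin}, and suppose $X$ takes values in a family $\Delta\subseteq2^V$. For $\varepsilon>0$ define
\[
 \phi(w)=\begin{cases}(we^{1-w})^\varepsilon,&0\le w\le1,\\1,&w\ge1,\end{cases}
 \qquad \rho_i=y+(1-y)\phi(w_i),\qquad
 Z=\sum_{F\in\Delta}\prod_{i\in F}\rho_i .
\]
Both $\rho$ and $Z$ are functions of $A$. If each $i$ is selected independently with probability $\rho_i$, then $Z$ is the expected number of members of $\Delta$ inside the selected set. This will be the reader's rule. It asks about an element with certainty if the score is at least one, and with probability $y$ if the score is zero.

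\lead{Lemma 4} For every $0<u<1$ and $\varepsilon>0$,
\begin{equation}
 \E\log Z\ \ge\ \big[f(1)-f(u)\big]+\big[f(1)-f(1-u)\big]-\frac{\varepsilon(1-y)}{2\ln2}\,\Omega.\label{eq:split}
\end{equation}

\lead{Proof} Let $z=2^{1-u}-1$, so that $y+z+yz=1$. Independently place each element of $X$ in $A$ alone, in $B$ alone, or in both, with probabilities $y$, $z$ and $yz$. Then $A\cup B=X$. Since $y(1+z)=s_u$ and $z(1+y)=s_{1-u}$, the sets $A$ and $B$ are thinnings of $X$ at times $u$ and $1-u$. Given $X$, the pair $(A,B)$ has probability $y^{|A|}z^{|B|}$. Hence
\[
 H(A,B)+\E|A|\log y+\E|B|\log z=f(1).
\]
Subtracting the definitions of $f(u)$ and $f(1-u)$ gives
\begin{equation}
 \begin{aligned}
 H(B\mid A)+\E|B|\log z&=f(1)-f(u),\\
 H(A\mid B)+\E|A|\log y&=f(1)-f(1-u).
 \end{aligned}\label{eq:halves}
\end{equation}

Draw $A'$ from the conditional law of $A$ given $B$, independently of $A$ given $B$. The pair $(A',B)$ has the law of $(A,B)$. In particular $A'\cup B\in\Delta$, and
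\[
 H(A',B\mid A)=H(B\mid A)+H(A\mid B).
\]
Since $\rho_i=y+z\phi(w_i)+yz\phi(w_i)$, we can expand
\[
 Z=\sum_{(P,Q):\,P\cup Q\in\Delta}y^{|P|}z^{|Q|}\prod_{i\in Q}\phi(w_i).
\]
For each value of $A$, apply (\ref{eq:gibbs}) to this sum and the conditional law of $(A',B)$. Average over $A$ and use (\ref{eq:halves}). The result is the sum of the two brackets in (\ref{eq:split}) and the term $\E\sum_{i\in B}\log\phi(w_i)$.

Elements of $A$ contribute zero to this term. An element outside $A$ belongs to $B$ exactly when it belongs to $X$, which has conditional probability $(1-y)w_i/2$. Elements of score zero therefore never occur in $B$. For the others $\ln\phi(w_i)=-\varepsilon\omega(\min\{w_i,1\})$. The term equals $-\varepsilon(1-y)\Omega/(2\ln2)$.\done

\lead{Theorem 5} Let $X$ be any random member of a family $\Delta\subseteq2^V$. If $\sqrt2-1<y<1$, $u=\log(1+y)$ and $\varepsilon=\varepsilon(y)$, then
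\[
 \E\log Z\ \ge\ \frac{f(1)-f(u)}{1-u}.
\]

\lead{Proof} Here $u>1/2$, so Lemma~3 applies at $t=1-u$, where $2^{t-u}=2/(1+y)^2$. The two brackets in (\ref{eq:split}) add up to
\[
 2(1-u)D+f(u)-f(1-u)\ \ge\ D+\frac{\omega(2/(1+y)^2)}{\ln2}\,\Omega .
\]
By the definition of $\varepsilon(y)$, the last term is at least the loss in (\ref{eq:split}).\done

There is no error term, and equality holds when $X$ is uniform on a subcube $\Delta=2^J$. The loss in Lemma~4 can be of order $|V|$, so by itself it would change the exponent. Lemma~3 repays it in full. The repayment needs $1-u<u$, which is the source of the threshold $\sqrt2-1$.

\section{Traces of exponentially large families}\label{sec:trace}
This section proves Theorem~1.

\subsection{Converse over arbitrary alphabets}\label{sec:converse}
Fix $y$ and $\varepsilon$ satisfying (\ref{eq:region}), and put $u=\log(1+y)$. Until the last paragraph of this subsection we use only (\ref{eq:region}), $0<y<1$ and $0<\varepsilon\le1$. The left side of (\ref{eq:region}) is at least $y+(1-y)b$ and the right side is below $\alpha$. Hence
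\begin{equation}
 b<\alpha,\qquad y<\frac{\alpha-b}{1-b}.\label{eq:room}
\end{equation}

\lead{Compression} Discard words until $|\FF|=K$, and label each alphabet $0,1,2,\ldots$. Choose a field, and replace every fiber of $\FF$ in that direction by an initial segment of the same size \cite{Alon,Frankl}. Projections omitting the field are unchanged. In any other projection each fiber is a union of fibers of $\FF$, and that union now has the size of its largest member. No projection grows. Repeat until nothing changes, and write $T=T(\FF)$ for the resulting family. It suffices to bound this $T$ from below.

Represent a word $x$ by the set $\{(\ell,x_\ell):x_\ell\ne0\}$. These sets form a family $\Delta$ closed under taking subsets. Call its members faces. Each face uses each field at most once, and $|\FF_I|$ is the number of faces that use only fields in $I$.

Let $k$ be a most frequent face size, and let $X$ be a uniform face of size $k$. Then
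\begin{equation}
 f(1)=H(X)\ \ge\ \log K-\log(n+1).\label{eq:level}
\end{equation}
In particular $k\ge1$. Write the number of $k$-faces as $\binom xk$ with real $x\ge k$. The Kruskal--Katona theorem in Lov\'asz's form \cite{Lovasz} says that there are at least $\binom x{k-1}$ faces of size $k-1$. The choice of $k$ forces $x\ge2k-1$. Thus $K\ge\binom{2k-1}k\ge4^k/(4k+2)$, and
\begin{equation}
 2k\le bn+O(\log n).\label{eq:size}
\end{equation}

\lead{Questions guided by a thinned face} We claim that
\begin{equation}
 \E\log Z\le\log T+O(1).\label{eq:guided}
\end{equation}
Since (\ref{eq:region}) is strict, we can fix $b'>b$ such that $y+(1-y)\phi(b')$ is still below its right side. Because $|X|=k$, the definition (\ref{eq:score}) gives
\[
 \sum_iw_i=|A|+\frac2{1-y}\,(k-|A|).
\]
Here $|A|$ is binomial with parameters $k$ and $s_u$. The sum has mean $(s_u+c_u)k=2k$ and variance $O(n)$. By (\ref{eq:size}) and Chebyshev's inequality, it exceeds $b'n$ with probability $O(1/n)$. Always $\log Z\le\log K\le n$, so these outcomes contribute at most $O(1)$ to $\E\log Z$.

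Consider an outcome with $\sum_iw_i\le b'n$. Let $\bar w_\ell$ be the largest score of an element in field $\ell$. Form a set $R$ of fields by including $\ell$ independently with probability $\bar\rho_\ell=y+(1-y)\phi(\bar w_\ell)$. As $\phi$ is nondecreasing, $Z\le\E_R|\FF_R|$. As $\varepsilon\le1$, the function $\phi$ is also concave on $[0,\infty)$. With $\eta=b/\alpha$ we obtain
\[
 \frac1n\sum_\ell\bar\rho_\ell\le y+(1-y)\phi(b')\le\frac{2^b-1}{2^\eta-1}.
\]
The arithmetic--geometric mean inequality then gives
\[
 \E_R\,2^{\eta|R|}=\prod_\ell\big(1+(2^\eta-1)\bar\rho_\ell\big)\le2^{bn}.
\]

If $|R|\le a$, then $|\FF_R|\le T$. For larger $R$ we use Shearer's inequality \cite{CGFS}: if subsets $I_1,I_2,\ldots$ of $R$ cover each field of $R$ exactly $m$ times, then $|\FF_R|^m\le\prod_j|\FF_{I_j}|$. Taking all $a$-subsets of $R$ gives $|\FF_R|\le T^{|R|/a}$. Since $T\le2^{bn}\le2^{\eta a}$, in both cases
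\[
 |\FF_R|\le T\big(1+2^{\eta|R|-bn}\big).
\]
Hence $Z\le2T$ on these outcomes, which proves (\ref{eq:guided}).

\lead{Uniformly random questions} A face of size $j\le k$ uses only fields of a uniform $a$-set with probability
\[
 \prod_{l<j}\frac{a-l}{n-l}\ \ge\ \prod_{l<j}2^{L'(l/n)}\ \ge\ 2^{nL(j/n)}.
\]
Here we used $k/n\le b<\alpha$, $L(0)=0$, and the fact that $L'$ decreases. The sum of these probabilities over faces is at most $T$. Every thinning $X^\lambda$ is a face of size at most $k$, so (\ref{eq:gibbs}) gives
\begin{equation}
 \log T\ \ge\ H(X^\lambda)+n\,\E L(|X^\lambda|/n).\label{eq:random}
\end{equation}

By (\ref{eq:room}) and the intermediate value theorem, there is $q\in(y,\alpha]$ such that
\[
 q=\frac{\alpha-\sigma}{1-\sigma},\qquad\text{where}\quad\sigma=\frac{2q}{1+q}\cdot\frac kn .
\]
Take $\lambda=\log(1+q)>u$. Then $\E|X^\lambda|=\sigma n$ and $H(X^\lambda)=f(\lambda)-\sigma n\log q$. The variance of $|X^\lambda|$ is at most $n$, and $L''$ is bounded on $[0,b]$. The last term of (\ref{eq:random}) is therefore at least $nL(\sigma)-O(1)$. Concavity of $f$ gives $f(\lambda)\ge f(1)-(1-\lambda)D$. Write $\xi=n^{-1}\log T$. With (\ref{eq:level}) we get
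\begin{equation}
 \xi\ \ge\ b-(1-\lambda)D/n-\sigma\log q+L(\sigma)-O(n^{-1}\log n).\label{eq:almost}
\end{equation}

For every $\sigma'\in[0,\min(\xi,\alpha)]$ we have
\[
 \xi h(\sigma'/\xi)\le\lambda\xi-\sigma'\log q,\qquad
 L(\sigma')\le L(\sigma)+(\sigma'-\sigma)\log q .
\]
The first inequality is (\ref{eq:gibbs}) for the two weights $1$ and $q$. The second is the tangent bound for $L$ at $\sigma$. Add them and maximize over $\sigma'$. By (\ref{eq:Lambda}), $\xi-\Lambda(\xi)\le\lambda\xi-\sigma\log q+L(\sigma)$. Substituting into (\ref{eq:almost}) gives
\begin{equation}
 \xi+\Lambda(\xi)\ \ge\ b-(1-\lambda)\,\frac{D-\log T}n-O(n^{-1}\log n).\label{eq:master}
\end{equation}

\lead{Combining the two strategies} Now let $y>\sqrt2-1$ and $\varepsilon=\varepsilon(y)$, as admissibility permits. Theorem~5 and (\ref{eq:guided}) give $D\le\log T+O(1)$. By (\ref{eq:master}), $\xi+\Lambda(\xi)\ge\tau+\Lambda(\tau)-O(n^{-1}\log n)$. Since $\Lambda$ is increasing, $\xi\ge\tau-O(n^{-1}\log n)$. This is the lower bound in Theorem~1.

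\subsection{A matching family}\label{sec:family}
We adapt the random union of cliques in \cite{AMS} to linear dimension. Admissibility is not needed. Put $d=\lfloor\tau n\rfloor$ and $M=\lceil4K/2^d\rceil$. Let $\mathcal U$ be the union of $M$ independent uniform $d$-dimensional subcubes of $\{0,1\}^n$, with sets of free coordinates $J_1,\ldots,J_M$.

For large $n$ we have $M2^d\le2^n$, and so
\[
 \E|\mathcal U|=2^n\big(1-(1-2^{d-n})^M\big)\ge M2^d/2 .
\]
Always $|\mathcal U|\le M2^d$. It follows that $|\mathcal U|\ge M2^d/4\ge K$ with probability at least $1/3$.

For a fixed $a$-set $I$ we have $|\mathcal U_I|\le2^dS_I$, where $S_I=\sum_{j\le M}2^{-|J_j\setminus I|}$. By (\ref{eq:cube}) and (\ref{eq:tau}), the mean of $S_I$ is
\[
 \mu=2^{(b-\tau-\Lambda(\tau))n+O(\log n)}\le n^{O(1)}.
\]
Its summands are independent and lie in $[0,1]$. Thus $\E e^{S_I}\le e^{(e-1)\mu}$ and $\Pr(S_I\ge2\mu+n)\le e^{-n}$. There are at most $2^n$ sets $I$. Some outcome therefore has $|\mathcal U|\ge K$ and $T(\mathcal U)\le(2\mu+n)2^d$. Any $K$ of its words form the required family. This completes the proof of Theorem~1.\done

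\section{From traces to receipts}\label{sec:receipt}
This section proves Theorem~2.

\lead{Converse for the reacting reader} Fix any prior, any recorder and any receipt of positive probability. List the posterior masses as $p_1\ge\dots\ge p_K$, padding with zeros. Some index $m$ has $mp_m\ge1/(n+1)$, since $\sum_{m\le K}1/m\le n+1$. Let $\GG$ consist of the $m$ most likely events. Requesting the fields in $I$ gives success probability at least $p_m|\GG_I|$.

Take $\lceil K/m\rceil\le2K/m$ copies of $\GG$ on disjoint copies of the alphabets. Their union has at least $K$ words, and each of its projections on $a$ fields has size at most $(2K/m)T(\GG)$. Theorem~1 applies to these larger alphabets. Hence
\[
 p_mT(\GG)\ \ge\ \frac{mp_m}{2K}\,2^{\tau n-O(\log n)}\ \ge\ 2^{-n\Lambda(\tau)-O(\log n)}.
\]
The bound holds separately on every receipt.

\lead{Matching recorder} Identify each alphabet with a cyclic group $\{0,1,\ldots\}$, and let $\FF$ be the binary family from Section~\ref{sec:family}. Draw $g\in\FF$ uniformly, publish $x-g$, and keep the index of $g$. Adding $g$ to the receipt recovers the event. Under the uniform prior each posterior is uniform on a translate of $\FF$. The reacting reader succeeds with probability exactly $T(\FF)/K\le2^{-n\Lambda(\tau)+O(\log n)}$.

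\lead{The committed reader} This case follows from classical results. Put $d=\lfloor bn\rfloor$. Publish a uniform $d$-set $J$ together with $x-g$, where $g$ is a uniform binary word supported on $J$, and keep $g$. Under the uniform prior every fixed $I$ gives success probability $\E2^{-|J\setminus I|}$. Equation (\ref{eq:cube}) gives the upper bound.

For the lower bound let $I$ be uniform. For each receipt define $m$ and $\GG$ as above, and put $d'=\lfloor\log m\rfloor\le d$. Compress $\GG$ as in Section~\ref{sec:converse}. Katona's theorem, as stated in \cite[Thm.~9]{LMR}, says that for nonincreasing $\gamma$ the first $m$ sets in colexicographic order minimize $\sum_F\gamma(|F|)$ among down-closed families of size $m$. Those sets include all subsets of a $d'$-set. Take $\gamma(i)=\binom ai/\binom ni$ for $i\le a$ and $\gamma(i)=0$ otherwise. For a uniform $d'$-set $J'$ this gives
\[
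 p_m\,\E|\GG_I|\ \ge\ p_m2^{d'}\,\E2^{-|J'\setminus I|}\ \ge\ \frac1{2(n+1)}\,\E2^{-|J\setminus I|}.
\]
Average over receipts, fix the best $I$, and apply (\ref{eq:cube}).\done

\section{What survives outside the admissible region}\label{sec:outside}
For every question fraction, the formula is correct to first order at small private rates.

\lead{Corollary 6} For every $\alpha\in(0,1)$ and $\delta>0$ there is $b_0>0$ such that, for each fixed $0<b\le b_0$ and all large $n$,
\[
 2^{(1-\delta)\tau n}\ \le\ \Tr(n,K,a)\ \le\ 2^{\tau n+O(\log n)}.
\]

\lead{Proof} Only the lower bound remains. Choose $0<u<\min(1/2,\delta/9)$ with $y=2^u-1<\alpha$, and put $\varepsilon=u\,\omega(2^{-u})$. These values satisfy (\ref{eq:region}) for all small $b$. Thus (\ref{eq:guided}) and (\ref{eq:master}) hold, with constants that may now depend on $\delta$.

For every $t$ we have $f(t)\le H(X^t)\le\log K$. By (\ref{eq:level}), both $D$ and $f(1)-f(1-u)$ are at least $-O(\log n)$. Lemma~3 at $t=0$ gives $\omega(2^{-u})\Omega/\ln2\le bn+O(\log n)$. Lemma~4 and (\ref{eq:guided}) then give
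\[
 (1-u)D\le\log T+ubn+O(\log n).
\]
As $\log T\le bn$, it follows that $D\le\log T+4ubn+O(\log n)$. By (\ref{eq:master}), $n^{-1}\log T\ge\tau-4ub-o(1)$. Finally $4ub<8u\tau<8\delta\tau/9$.\done

\lead{Some restriction is necessary} At $\alpha=\xi=1/2$ the maximizer in (\ref{eq:Lambda}) is $(2-\sqrt2)/4$, and
\[
 \tfrac12+\Lambda(\tfrac12)=2-\log(1+\sqrt2)=0.728\ldots .
\]
For larger $b$, equation (\ref{eq:tau}) gives $\tau>1/2$. A binary family has at most $2^{\lceil n/2\rceil}$ projections on $\lceil n/2\rceil$ fields. The equality in Theorem~1 therefore cannot hold for all pairs $(\alpha,b)$.

\section{Scope, prior results and open cases}
\lead{What the reader may do} The reader submits its questions in one batch. The lower bound on identification also applies to a reader who adapts to earlier answers, but we claim no guarantee for the recorder against such a reader. The recorder uses a random codebook of exponential size, and its guarantee assumes the uniform prior.

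\lead{Relation to prior work} The receipt model and the distinction between exogenous and receipt-dependent disclosure come from Alpay and Alpay \cite{AA}. Bollob\'as and Radcliffe \cite{BR} proved $\Tr(n,m,a)\ge m^{a/n}$ and studied polynomial families with $a=\alpha n$. Their lower bound for polynomial families also changes form at $\sqrt2-1$. Kahn, Kalai and Linial \cite{KKL} and Bourgain, Kahn and Kalai \cite{BKK} studied when a dense family has a nearly full projection. Li, Ma and Rong \cite{LMR} survey the subject.

The closest result is due to Alon, Moshkovitz and Solomon \cite{AMS}. For $r\ge1$ and $r,\alpha^{-1}\le n^{o(1)}$ they proved
\[
 \Tr(n,n^r,\alpha n)=n^{\mu(1-o(1))},\qquad \mu=\frac{r+1-\log(1+\alpha)}{2-\log(1+\alpha)}.
\]
Their sparse Kruskal--Katona theorem for $k$-sets loses a factor $(8k/\alpha)^{\lceil5r\rceil}\log n$. This exceeds the size of the family when $k$ is linear in $n$. For exponential families, averaging over $I$ as in Section~\ref{sec:receipt} gives the exponent $b-\Lambda(b)$, which is strictly below $\tau$. At $\alpha=1/2$ and small $b$ the two are about $0.585b$ and $0.707b$. We know of no earlier determination of the exponent for fixed $\alpha,b\in(0,1)$, except where the Sauer--Shelah lemma already forces it to equal $\alpha$.

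\lead{Origin of the methods} The random construction, the choice of a most frequent face size and the use of a uniform projection follow \cite{AMS}. Formula (\ref{eq:derivative}) is a calculation of the kind used for generalized EXIT functions \cite{MMRU}. Related entropy inequalities for thinning and for noise appear in \cite{YJ,Sam}. Conditioning on a random part of a sample to control the remaining marginals is an established technique; see \cite{Austin}. The contribution here is the cancellation between Lemmas~3 and~4, which gives Theorem~5, and the resulting converse at positive rates.

\lead{Open cases} We have not optimized the admissible region, and at $\alpha=1/2$ the rates it contains are extremely small. The full set of pairs for which (\ref{eq:tau}) gives the exponent is unknown. For $\alpha\le\sqrt2-1$ we do not know whether it contains any positive rate.

\end{document}
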